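# The Capacity Needed to Make Play Common Knowledge. Application to Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under perfect monitoring, past actions are commonly known. Le Treust and Lasaulce showed that an encoder who sees the actions can make them known to each player through a compressed public message. We determine the rate needed to make them approximate common knowledge under every strategy profile. The result holds for any number of players and any finite monitoring structure in which, given the actions, the signals of each pair of players have connected support. The encoder may randomize, and works on a fixed, sufficiently large number of long blocks. A player whose signal is conditionally independent of the others' signals needs the Slepian–Wolf rate. A player whose signal is correlated with theirs, however weakly, needs Witsenhausen's zero-error rate. The optimal rate is the largest of these numbers. With full support, a correlated player's signal therefore saves nothing. The gap is caused by strategies that react to private signals. For strategies that do not, and every finite monitoring structure, common belief fails with probability at most a constant times the decoding error, uniformly in the horizon. Under almost public monitoring with full support, a deviation by one player at one stage destroys this property.

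## 1 Introduction

Perfect monitoring gives the players of a dynamic game two things. Each player knows what has been played, and this history is common knowledge. The second property allows them to coordinate on a continuation that depends on the past. In a repeated prisoner's dilemma, a player who considers returning to cooperation needs to believe that his opponent will do so too, that his opponent expects this of him, and so on.

Le Treust and Lasaulce [10] proposed to restore perfect monitoring with an encoder, who observes the actions and broadcasts on a channel of limited capacity. The players decode the actions from the broadcast and their private signals. The goal, called virtually perfect monitoring (VPM), is that all of them decode correctly with high probability. This restores the first property. It need not restore the second: as in Rubinstein's electronic mail game [19], an unlikely error can spread through higher-order beliefs to almost every state.

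We ask what capacity restores both properties. Since approximate common knowledge is required only with high probability, one might expect a conditional entropy. Under a connectedness assumption, and with enough blocks, the answer is instead

$$\max_k R_k,\qquad R_k=\begin{cases}\text{Slepian–Wolf rate of player }k&\text{if his signal is conditionally independent of the others},\\ \text{zero-error rate of player }k&\text{otherwise.}\end{cases}$$

The capacity is thus discontinuous in the correlation of the signals. When signals have full support and are correlated, making them more accurate does not lower it.

Sec. 2 discusses earlier work. Sec. 3 states the capacity result (Theorem 1) and locates the source of the cost. Common knowledge is free when strategies ignore private signals (Theorem 2), but a single reaction to them can make it expensive (Theorem 3). Sec. 4 gives the consequences for equilibria (Theorem 4) and two examples, and Sec. 5 concludes. The proofs are in the appendices.

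## 2 Related works

There are $K\ge2$ players. Player $k$ has a finite action set $\mathcal A_k$ with at least two elements and a finite signal set $\mathcal S_k$. A monitoring structure is a transition probability

$$W:\mathcal A\to\Delta(\mathcal S),\qquad \mathcal A=\prod_k\mathcal A_k,\quad\mathcal S=\prod_k\mathcal S_k.$$

The first body of work is source coding with side information. The rate for vanishing error is due to Slepian and Wolf [22], and was extended to arbitrarily varying sources by Ahlswede [1]. The zero-error rate is due to Witsenhausen [25], and to Simonyi [21] for several decoders. Le Treust and Lasaulce [10, 11, 12] brought these questions to games. These works concern what each decoder knows about the source, rather than what the decoders believe about each other.

The second body of work concerns higher-order beliefs. Monderer and Samet [16] introduced common $p$-belief as the approximation of common knowledge that preserves equilibria. Mailath and Morris [14] showed how much coordination in repeated games depends on beliefs about the other players' histories. Kajii and Morris [9] proved that a very likely event is very likely to be common $p$-belief when $p<1/K$. We need $p$ close to one, where this fails in general.

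The closest work is on common learning. Cripps, Ely, Mailath and Samuelson [5] proved that a parameter from a finite set, learned from finite i.i.d. signals, is commonly learned. Frick, Iijima and Ishii [7] showed, under full support, that common and individual learning have the same exponential speed. Extensions treat repeated coordination [3], unidentified parameters [4] and networks [18]. Common learning can be destroyed by delayed private messages [23] or by dependence over time [6].

In these papers the unknown is a fixed parameter. Here it is the history of play, which has exponentially many values, and an encoder is designed to protect it. To our knowledge, the rate needed for common knowledge has not been determined before.

## 3 Common virtually perfect monitoring

### 3.1 Methodology

As in [10], play lasts $T=nB$ stages and is divided into $B$ blocks of length $n$. Logarithms are to base 2.

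**Definition 1 (Code).** In an $(n,B,R)$-code, the encoder publishes a message $M_j$ with at most $2^{nR}$ values at the end of each block $j$. The law of $M_j$ may depend arbitrarily on all past actions and messages. Each player has a decoder that estimates the actions of block $j$ from $M_1,\dots,M_j$ and from his own actions and signals in that block. We write $D$ for the event that all estimates are correct.

A player's strategy may depend on his past actions, his past signals and the published messages. A code and a strategy profile $\tau$ induce a probability $\mathbb P_\tau$ on complete plays. Plays of positive probability are called *states*. Let $X$ be the history of all actions and $M=(M_1,\dots,M_B)$. The final information $\mathcal F_k$ of player $k$ consists of his actions, his signals and $M$.

**Definition 2 (Common belief).** An event $E$ is *$p$-evident* if $\mathbb P_\tau(E\mid\mathcal F_k)\ge p$ at every state of $E$, for every $k$. Let $C^p(F)$ be the largest $p$-evident subset of an event $F$. The event that the history is common $p$-belief is

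$$\mathsf{CB}^p=\bigcup_x C^p(\{X=x\}).$$

The largest subset exists because unions of $p$-evident events are $p$-evident. As $p\to1$, this definition is equivalent to that of [16]: $F$ is common $p$-belief in their sense on $C^p(F)$, and a state of $F$ at which $F$ is common $p$-belief lies in $C^{2p-1}(F)$.

On $D$, the history equals each player's estimate, which that player knows. Hence $C^p(D)\cap\{X=x\}$ is $p$-evident for every $x$, and $C^p(D)\subset\mathsf{CB}^p$.

**Definition 3 (Common VPM).** A rate $R$ is *achievable with $B$ blocks* if there is a sequence of $(n,B,R)$-codes such that, for every $p<1$,

$$\inf_\tau\ \mathbb P_\tau\big(C^p(D)\big)\longrightarrow1\qquad(n\to\infty).$$

The infimum is over all profiles, because perfect monitoring makes the history commonly known however the game is played.

### 3.2 Information constraint for common knowledge

**Definition 4.** Player $k$ is *independent* if $s_k$ and $s_{-k}$ are independent under $W(\cdot|a)$ for every $a$. Otherwise he is *correlated*. The structure $W$ is *connected* if, for every $a$ and all $j\ne k$, the pairs $(s_j,s_k)$ of positive probability under $a$ form the edges of a connected bipartite graph.

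Connectedness says that, given the actions, no two players share a noiseless random variable. It holds for signals with full support, for deterministic signals and for conditionally independent signals.

**Definition 5 (Auxiliary graph).** The graph $\mathcal G_k^m$ has vertex set $\mathcal A^m$. Two distinct sequences are adjacent if they contain the same actions of player $k$ and some sequence of his signals is possible under both.

With $\chi$ denoting the chromatic number, put

$$H_k=\max_{P\in\Delta(\mathcal A)}H(a\mid s_k,a_k),\qquad Z_k=\lim_{m\to\infty}\frac1m\log\chi(\mathcal G_k^m).$$

By submultiplicativity, the limit exists and is an infimum. Let $R_k=H_k$ if $k$ is independent and $R_k=Z_k$ if $k$ is correlated. Let $R^\star=\max_kR_k$.

**Theorem 1 (Capacity for common knowledge).**

(a) *For every $W$ and every $B$, each rate $R>R^\star$ is achievable.*

(b) *If $W$ is connected, there is $B_0$, depending only on $W$, such that no rate $R<R^\star$ is achievable with $B\ge B_0$ blocks.*

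(c) *Let $W$ be connected, $B\ge B_0$, player $k$ correlated and $R<Z_k$. Assume that $K=2$, or that $s_k$ has full support under every action profile. For every $\varepsilon>0$ there are $p<1$ and profiles $\tau_n$ such that*

$$\limsup_{n\to\infty}\ \sup_{(n,B,R)\text{-codes}}\mathbb P_{\tau_n}(\mathsf{CB}^p)\le\varepsilon.$$

We add three comments.

First, $Z_k=\log|\mathcal A_{-k}|$ when $s_k$ has full support. This is the rate that player $k$ would need with no signal at all. For every structure with full support, Theorem 1 therefore gives a single-letter formula.

Second, part (c) does not involve the decoders, and its profile is chosen before the code. The obstruction remains even when the encoder knows the strategies.

Third, the converse works as follows. A correlated player uses his signals to send a noisy private message to another player, which the encoder cannot read. The message is a prediction of his own future signals, and is almost always empty. At the end he announces whether the prediction came true. Higher-order beliefs then lead from the empty prediction to *every* possible signal sequence, so the code must work for all of them. A tree code ensures that the preparation takes $O(n)$ stages and that $p$ does not depend on $n$.

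### 3.3 The role of private signals in the strategies

Call a profile *signal-free* if no strategy depends on private signals. Dependence on one's own actions and on the messages is allowed. The arbitrarily varying sources of [10, Definition 1] are signal-free.

**Theorem 2 (Signal-free play).** *For every $W$ and every $p<1$ there is a constant $\kappa=\kappa(W,p)$ such that, for every code of any length and every signal-free profile $\tau$,*

$$1-\mathbb P_\tau\big(C^p(D)\big)\le\kappa\,\big(1-\mathbb P_\tau(D)\big).$$

In the source model of [10], every VPM code thus yields approximate common knowledge at no additional rate. No assumption on the supports is needed. The proof shows that, for a product of signal distributions from a finite family, every very likely event is very likely to be common $p$-belief, uniformly in the number of factors.

This conclusion is fragile, even with one block and one deviator.

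**Theorem 3 (A deviation at one stage).** *Let $\mathcal S_1=\mathcal S_2$ have at least two elements. Suppose there is $\zeta>0$ such that, under every action profile:*

- *$(s_1,s_2)$ has full support;*
- *each value of $s_1$ has probability at least $\zeta$;*
- *$s_1\ne s_2$ has probability at most $\zeta^4/120$.*

*Let $P$ be a profile of mixed actions, $R<H(P_{-1})$ and $\varepsilon>0$. There are $p<1$ and profiles $\tau_n$, which differ from i.i.d. play of $P$ only in the last action of player 1, such that*

$$\limsup_{n\to\infty}\ \sup_{(n,1,R)\text{-codes}}\mathbb P_{\tau_n}(\mathsf{CB}^p)\le\varepsilon.$$

The deviation chooses between two actions, so it at most doubles the worst-case error of a resilient code of [10]. The players still decode the history correctly, but it is no longer common belief.

## 4 Equilibria of encoder-assisted games

### 4.1 Game formulation and main result

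After the $T$ stages, let the players play a finite *terminal game* whose utilities lie in $[0,1]$ and may depend on the history. Call the game *$\gamma$-strict* if, for each history $x$, it has a designated pure equilibrium $e(x)$ from which every unilateral deviation loses at least $\gamma$. Under perfect monitoring the players can play $e(X)$. With an encoder they face a Bayesian game, with prior $\mathbb P_\tau$ and information $(\mathcal F_k)$.

**Theorem 4.**

(a) *Let $R>R^\star$, $B\ge1$ and $\gamma,\varepsilon>0$. For all large $n$ there is an $(n,B,R)$-code such that, after any profile $\tau$, every $\gamma$-strict terminal game has a Bayesian equilibrium that plays $e(X)$ with probability at least $1-\varepsilon$.*

(b) *Under the assumptions of Theorem 1(c), for every $\varepsilon>0$ there are $\gamma>0$, profiles $\tau_n$ and $\gamma$-strict terminal games such that, for every $(n,B,R)$-code, every Bayesian equilibrium plays $e(X)$ with probability at most $\varepsilon+o(1)$.*

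### 4.2 Application to the repeated prisoner's dilemma

In the example of [10], each player sees the other's action flipped with probability $\delta/2$. Take $0<\delta<1$, and let $\nu\in[0,\delta/2)$ be the probability that both observations are flipped. This structure is connected. We have $Z_k=1$ and $H_k=h(\delta/2)$, where $h$ is the binary entropy. Hence

$$R^\star=\begin{cases}h(\delta/2)&\text{if }\nu=\delta^2/4,\\1&\text{otherwise.}\end{cases}$$

For $\delta=0.2$, independent errors require about $0.469$ bits per stage, and correlated errors require a full bit. As $\delta\to0$, the first rate vanishes while the second stays at one.

The zero-error rate can also lie strictly between the entropy and the rate without signals. Let two players choose actions in $\mathbb Z_5$. Each sees the other's action plus a fair bit, and the two bits have a joint law with full support. Then $H_k=1$, and the components of $\mathcal G_k^m$ are strong powers of the pentagon. The square of the pentagon has chromatic number 5, and Lovász's theorem [13] gives $\chi(\mathcal G_k^m)\ge5^{m/2}$. So $R^\star=1$ if the bits are independent, and $R^\star=\frac12\log5$ otherwise.

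## 5 Conclusion

For connected monitoring structures and sufficiently many blocks, we have determined the capacity that restores perfect monitoring together with its higher-order beliefs. It is a conditional entropy for independent players and a zero-error rate for correlated ones.

Three questions remain open: the capacity for structures that are not connected, the capacity for a single block under weak correlation, and the capacity when only equilibrium profiles of a given game are considered. The profiles in our converses are not claimed to be equilibria.

## Appendix A. Proof of Theorem 1

### A.1 Achievability

Say that a set of players is *served* if, for every $R>R^\star$ and all large $m$, there is an $m$-stage scheme of the following kind. After the play, the encoder draws a seed of $o(m)$ bits. It publishes the seed, together with a function of the seed and the actions that takes at most $2^{mR}$ values. Correlated players in the set never decode wrongly. The error probability of the other players in the set tends to zero, uniformly over all ways of choosing each action profile from the past.

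**One player.** A correlated player is served by a minimal coloring of $\mathcal G_k^m$.

For an independent player, fix $\eta>0$. Given $(a_k^m,s_k^m)$, he lists the action sequences that agree with $a_k^m$ and have empirical conditional entropy at most $H_k+\eta$. By the method of types, the list has at most $2^{m(H_k+2\eta)}$ elements for large $m$. For each $(a,s_k)$, the count of $(a,s_k)$ minus $W(s_k|a)$ times the count of $a$ is a martingale with variance at most $m$. So the true sequence is in the list with probability tending to one, uniformly.

Draw $m^2$ independent uniform hash functions with $\lceil2^{m(H_k+3\eta)}\rceil$ values. For a fixed action sequence and signal sequence, each function collides with another list element with probability at most $2^{-m\eta}$. The probability that at least $m$ functions do so is at most $(m^22^{-m\eta})^m$. There are only exponentially many pairs of sequences, so for some family fewer than $m$ functions collide for every pair. The seed selects one function uniformly, which adds at most $1/m$ to the error. This reduction of randomness follows Newman [17].

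**Several players.** If $J$ and $J'$ are served, so is $J\cup J'$. We use chaining, as in [8]. Take $r$ sub-blocks, and let $\mu_i,\mu'_i$ be the messages of the two schemes for sub-block $i$, viewed in the same cyclic group. Publish all seeds and

$$\mu_1,\quad\mu_2+\mu'_1,\quad\dots,\quad\mu_r+\mu'_{r-1},\quad\mu'_r.$$

A player in $J$ decodes sub-block 1, computes $\mu'_1$, recovers $\mu_2$, and continues forward. A player in $J'$ proceeds backward. The rate grows by the factor $(r+1)/r$, with $r$ arbitrarily large. The fewer than $r$ leftover stages are sent uncompressed.

Hence all players are served. Using the scheme in each block gives $\sup_\tau\mathbb P_\tau(D^c)\to0$.

**Common belief.** Choose $q>0$ with $(1-q)(1-Kq)\ge p$ and $Kq<1$. For an independent player $k$, let $G_k$ be the event that his estimate of $X$ is correct and that he assigns it probability at least $1-q$. Markov's inequality gives $\mathbb P(G_k^c)\le(1+1/q)\mathbb P(D^c)$.

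Given $(X,M)$, the probability of the signals is proportional to $\prod_tW(s_t|a_t)$ times one factor for each player, which depends only on that player's signals. So the signals of an independent player remain independent of those of all the others. Define

$$E=\bigcap_{k\text{ independent}}\Big(G_k\cap\{\mathbb P(G_k^c\mid X,M)\le q\}\Big).$$

Then $E\subset D$, and Markov's inequality gives $\mathbb P(E^c)\le K(1+1/q)^2\mathbb P(D^c)$.

On $E$, each player $j$ assigns probability at least $1-q$ to the true $(X,M)$. Given that pair, he assigns probability at most $q$ to each $G_k^c$ with $k\neq j$, and he knows that $G_j$ holds if he is independent. Hence $E$ is $p$-evident. This proves (a).

### A.2 The entropy bound

Fix the play in the first $B-1$ blocks, and draw the last block i.i.d. from any $P\in\Delta(\mathcal A)$. Each realization is played by some pure profile. If $R$ is achievable, the average decoding error therefore tends to zero. Only $M_B$ depends on the last block, so Fano's inequality gives $R\ge H_k$ for every $k$.

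It remains to treat a correlated player, say player 1, with $R<Z_1$. From now on $W$ is connected and $\varepsilon\in(0,1)$.

### A.3 A hidden noisy channel

Fix a profile $a^\circ$ under which $s_1$ is not independent of $s_{-1}$. All probabilities in this subsection are under $a^\circ$. Let $J$ be a minimal set of other players such that $s_1$ is not independent of $s_J$. Relabel so that $2\in J$, and put $I=J\setminus\{2\}$.

There are possible signals $u,u'$ of player 1, a value $s_J^\circ$ and a signal $v^\circ$ of player 2 such that

$$\Pr(s_J^\circ\mid u)\ne\Pr(s_J^\circ\mid u'),\qquad\Pr(v^\circ\mid u)>0,\quad\Pr(v^\circ\mid u')>0.$$

If $I=\emptyset$, this follows from connectedness: if all overlapping conditional laws of $s_2$ were equal, all of them would be equal. If $I\ne\emptyset$, then $s_1$ and $s_2$ are independent by minimality, and any possible $v^\circ$ works.

Each $i\in I$ turns his signal into a random *report* $r_i\in\{-1,1\}$, with

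$$\Pr(r_i\mid s_i)=\tfrac12\big(1+\tfrac12r_i\mathbf 1[s_i=s_i^\circ]\big).$$

By minimality, $r=(r_i)_{i\in I}$ is independent of $s_1$. Moreover,

$$\Pr(s_2^\circ,r\mid s_1)=2^{-|I|}\sum_{I'\subset I}\Big(\prod_{i\in I'}\frac{r_i}2\Big)\Pr(s_2^\circ,s_{I'}^\circ\mid s_1),$$

and only the term $I'=I$ depends on $s_1$. So, for *every* $r$, the laws of $s_2$ given $(u,r)$ and given $(u',r)$ are distinct. Both give positive probability to $v^\circ$.

A *frame* is a pair of consecutive stages. It is *usable* if player 1 sees $(u,u')$ or $(u',u)$, which we call orientations 0 and 1. Given the reports, the two orientations are equally likely. They induce distinct laws for player 2's pair of signals, and both laws give positive probability to $(v^\circ,v^\circ)$. The orientation will mask a bit. This combines devices of von Neumann [24] and Maurer [15].

Only finitely many pairs of laws $V^0,V^1$ arise in this way. Choose $\beta<1$ and $c\in(0,1)$ such that all of them satisfy

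$$\sum_v\sqrt{V^0(v)V^1(v)}\le\beta,\qquad V^0(v^\circ,v^\circ)\ge c,\quad V^1(v^\circ,v^\circ)\ge c.$$

Take $c$ also below every nonzero conditional probability of $s_1$ given $(s_2,a)$, and of $s_2$ given $(s_1,a)$, for all $a$.

### A.4 Construction of the strategies

Put $N=n-1$ and $d=|\mathcal S_1|$. A *word* $\theta$ is a sequence over $\mathcal S_1$ of length $|\theta|\le N$. Let $\rho(\theta,\theta')$ be $\max(|\theta|,|\theta'|)$ minus the length of the longest common prefix. At most $(d+1)^{2j}$ words $\theta'$ satisfy $\rho(\theta,\theta')=j$: each is a fixed prefix of $\theta$ followed by at most $2j$ letters.

Encode words by the tree code of Lemma 4, whose alphabet $\Sigma$ depends only on $d$. Pad the codewords with blanks to length $N$. The codewords $\phi(\theta)$ and $\phi(\theta')$ then differ in at least $\rho(\theta,\theta')/2$ positions. Choose $L$ such that

$$(d+1)^2(2d/c)^{1/2}\beta^{L/2}\le\tfrac12.\tag{1}$$

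For $f=(t,g,l)\in\{1,\dots,N\}\times\Sigma\times\{1,\dots,L\}$, put $e_f(\theta)=\mathbf 1[\phi_t(\theta)=g]$. The bits of two words differ for at least $L\rho(\theta,\theta')/2$ indices $f$.

Let $\pi$ be the distribution with weight proportional to 1 on the empty word and to $\varepsilon(2d)^{-|\theta|}$ on every other word. The empty word has probability at least $1-\varepsilon$, and

$$\pi(\theta')/\pi(\theta)\le\varepsilon^{-1}(2d)^{\rho(\theta,\theta')}.\tag{2}$$

The profile ignores the messages and has four phases. All unspecified actions are fixed.

1. Everybody plays $a^\circ$ for $m$ stages, cut into disjoint frames. Here $m$ is the least even number for which the expected number of usable frames is at least $2N|\Sigma|L$. If there are at least $N|\Sigma|L$ usable frames, the first $N|\Sigma|L$ are *selected* and indexed by the triples $f$. Otherwise none is selected.
2. Player 1 draws $\theta$ from $\pi$. During the next $m$ stages, the players use two actions as bits. Each $i\in I$ spells out his $m$ reports. For each frame, player 1 spells out whether it is selected and, if so, its orientation plus $e_f(\theta)$ modulo 2.
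3. In the first $N$ stages of the last block, a sequence $x\in\mathcal A^N$ is played. It is either fixed, or drawn by independent randomizations that ignore the past.
4. At the last stage, player 1 plays "yes" if his signals in phase 3 begin with $\theta$, and "no" otherwise.

By Kuhn's theorem this defines behavior strategies. Since $m=O(n)$, phases 1 and 2 fit into $B_0-1$ blocks, where $B_0$ depends only on $W$.

When frames are selected, player 1's actions and signals determine $\theta$. Let $G$ be the event that frames are selected and $\theta$ is empty. Then $\mathbb P(G)\ge1-\varepsilon-o(1)$, and the answer on $G$ is "yes".

### A.5 Contagion

Write $y_k\in\mathcal S_k^n$ for player $k$'s signals in the last block, and $x_n$ for the last action profile when the answer is "yes". Put

$$c_1=c^{1+|\Sigma|L},\qquad q=\frac{\varepsilon^2c_1^3}{32d},\qquad p=1-\frac q2.$$

These constants do not depend on $n$ or on the code.

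**Lemma 1.** *Let $E$ be a $p$-evident event on which $(X,M)$ is constant, and suppose that $E$ meets $G$. For every sequence $y\in\mathcal S_1^n$ that is possible under $(x,x_n)$, the event $E$ contains a state with $y_1=y$.*

*Proof.* Condition on the value of $(X,M)$. The event $E$ remains $p$-evident. Given $X$, the messages carry no information about the signals.

Let $v_f$ be player 2's signals in the selected frame $f$. Let $V_f^e$ be their law, given the reports and the announced bit, when the masked bit is $e$. By A.3, the probability of the reports and of the announced bit does not depend on $e$. The law of $(\theta,(v_f),y_1,y_2)$ is therefore proportional to

$$\pi(\theta)\prod_fV_f^{e_f(\theta)}(v_f)\ \prod_{t=1}^nW(y_{1,t},y_{2,t}\mid x_t)\ \mathbf 1[y_1\text{ begins with }\theta].\tag{3}$$

Player 1's signals in selected frames are a function of $\theta$. All remaining signals of players 1 and 2 are independent of the variables in (3).

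Let $Q_t(\sigma)$ be the probability under $W(\cdot|x_t)$ of $s_1=\sigma$ given $s_2=y_{2,t}$. Player 2's posterior on the word is proportional to

$$w(\theta)=\pi(\theta)\prod_fV_f^{e_f(\theta)}(v_f)\prod_{t\le|\theta|}Q_t(\theta_t).$$

Consider a state with word $\theta$. In player 1's view, the $v_f$ are independent with laws $V_f^{e_f(\theta)}$, and are independent of $y_2$. He also knows that $Q_t(\theta_t)\ge c$ for $t\le|\theta|$. For $\rho(\theta,\theta')=j$, inequality (2) gives

$$\mathbb E\Big[\sqrt{w(\theta')/w(\theta)}\ \Big|\ \mathcal F_1\Big]\le\varepsilon^{-1/2}(2d/c)^{j/2}\beta^{Lj/2}.$$

Summing over $\theta'$ and using (1), we obtain

$$\mathbb E\Big[\sum_{\theta'}\sqrt{w(\theta')/w(\theta)}\ \Big|\ \mathcal F_1\Big]\le2\varepsilon^{-1/2}.\tag{4}$$

*One step.* Suppose that $E$ contains a state with word $\theta$, where $|\theta|\in\{t-1,t\}$, and with $y_{1,t}=\sigma_0$. Let $\sigma$ and $v$ be such that $(\sigma_0,v)$ and $(\sigma,v)$ are both possible under $x_t$. Put $\theta^*=\theta_1\cdots\theta_{t-1}\sigma$ if $t\le N$, and $\theta^*=\theta$ if $t=n$. We claim that $E$ contains a state with word $\theta^*$ and $y_{1,t}=\sigma$.

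Let $F$ be the event that $y_{2,t}=v$ and that $v_f=(v^\circ,v^\circ)$ in every frame whose first index is $t$. Player 1 assigns probability at least $c_1$ to $F$. By (4) and Markov's inequality, he assigns probability at least $c_1/2$ to

$$F'=F\cap\Big\{\sum_{\theta'}w(\theta')\le\frac{16}{\varepsilon c_1^2}\,w(\theta)\Big\}.$$

Since $c_1/2>1-p$, the event $E$ contains a state of $F'$.

At that state, player 2 assigns probability at least $q$ to the word being $\theta^*$ with $y_{1,t}=\sigma$:

- If $t\le N$, the codewords of $\theta$ and $\theta^*$ can differ only at position $t$. On $F$ we thus have $w(\theta^*)\ge\frac{\varepsilon c_1}{2d}w(\theta)$. The word $\theta^*$ implies $y_{1,t}=\sigma$.
- If $t=n$, the probability is at least $c\cdot\varepsilon c_1^2/16\ge q$.

Since $q>1-p$, the claim follows.

*Iteration.* The event $E$ contains a state with the empty word. Suppose that it contains a state whose word consists of the first $t-1$ letters of $y$. By connectedness, a finite, nonempty sequence of steps leads from player 1's signal at stage $t$ to the $t$-th letter of $y$. Induction up to $t=n$ proves the lemma. ∎

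### A.6 Conclusion

Partition $\mathcal A^N$ into classes according to the type of the sequence and the action sequence of player 1. Let $\alpha(\mathcal T)$ be the size of a largest independent set of $\mathcal G_1^N$ inside a class $\mathcal T$.

The permutations of the stages that fix player 1's action sequence act transitively on $\mathcal T$ and preserve adjacency. Covering $\mathcal T$ by random images of a largest independent set gives

$$\chi(\mathcal T)\le(1+N\ln|\mathcal A|)\,|\mathcal T|/\alpha(\mathcal T).$$

There are polynomially many types, and no edge joins different action sequences of player 1. Since $\chi(\mathcal G_1^N)\ge2^{NZ_1}$, some class satisfies

$$\alpha(\mathcal T)/|\mathcal T|\le2^{-NZ_1+o(N)}.\tag{5}$$

**Proof of (b).** For $x\in\mathcal T$, let $\tau^x$ be the profile that plays $x$ in phase 3. Let $z$ denote the actions of the first $B-1$ blocks.

Take a state of $G\cap C^p(D)$, and apply Lemma 1 to the part of $C^p(D)$ with the same $(X,M)$. It shows that, with messages $M$, player 1 decodes $(x,x_n)$ correctly from every possible signal sequence. For fixed $M$, the sequences $x$ with this property form an independent set.

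Now draw $x$ uniformly from $\mathcal T$. It is independent of $(M_1,\dots,M_{B-1})$, and $M_B$ has at most $2^{nR}$ values. Hence

$$\frac1{|\mathcal T|}\sum_{x\in\mathcal T}\mathbb P_{\tau^x}\big(C^p(D)\big)\le\varepsilon+o(1)+2^{nR}\,\frac{\alpha(\mathcal T)}{|\mathcal T|}.\tag{6}$$

By (5), the right side tends to $\varepsilon$ when $R<Z_1$. Together with A.2, this proves (b).

**Proof of (c).** If $K=2$, player 2 alone can draw $x$ uniformly from $\mathcal T$. If $s_1$ has full support, replace $\mathcal T$ by the set of all sequences with a fixed action sequence of player 1. This set is a clique, satisfies (5), and is sampled by independent uniform play. In both cases we obtain one profile $\tau_n$, which does not depend on the code.

Given his information, $z$ and $x_n$, player 1's posterior on $x\in\mathcal T$ is proportional to

$$\Pr(M\mid z,x,x_n)\prod_{t\le N}W(y_{1,t}\mid x_t).$$

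Suppose that $G\cap\mathsf{CB}^p$ contains a state with data $(z,x,M)$. By Lemma 1, this posterior gives $x$ probability at least $p>1/2$ for every signal sequence possible under $x$. For fixed $(z,M)$, such sequences $x$ therefore form an independent set. Since $x$ is independent of $(z,M_1,\dots,M_{B-1})$, the right side of (6) bounds $\mathbb P_{\tau_n}(\mathsf{CB}^p)$ for every code. ∎

## Appendix B. Proof of Theorem 2

**Lemma 2.** *For every $W$ and $p<1$ there is $\kappa_0$ with the following property. Let $\mu=\bigotimes_{t\le T}W(\cdot|x_t)$, for any $T$ and any action sequence, and let each player observe his own signals. Then every event $G$ satisfies*

$$1-\mu(C^p(G))\le\kappa_0\,\mu(G^c).$$

*Proof.* Work on the support of $\mu$. For a nonempty set $J$ of players, let $\mathcal B_J$ be the algebra of events that every member of $J$ can recognize from his own signals. Its atoms are the connected components under moves that leave some member's signals unchanged. One can move one stage at a time, so these atoms are products of one-stage atoms.

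Let $k\notin J$, and condition on an atom $\Gamma$ of $\mathcal B_{J\cup k}$. The stages remain independent. At each stage, the pair formed by the $J$-atom and $s_k$ has connected support. Only finitely many such pairs occur. By Lemma 3 there is $\delta>0$, depending only on $W$, such that

$$\mathbb E\big[\mu(U\mid\mathcal B_k)^2\ \big|\ \Gamma\big]\le\mu(U\mid\Gamma)^{1+\delta}\qquad\text{for all }U\in\mathcal B_J.\tag{7}$$

Put $q=(1-p)2^{-K}$ and $\lambda_1=1$. For $j=1,\dots,K-1$ in turn, choose $\eta_j>0$ and define $\lambda_{j+1}$ so that

$$Kq^{-2}\eta_j^\delta\lambda_j\le\frac1{2K},\qquad\lambda_{j+1}=\frac{K\lambda_j}{\eta_j}.$$

Start with $U_J=\emptyset$ for every $J$. Apply the following rules until nothing changes.

1. Add $\{\mu(G^c\mid\mathcal B_k)>q\}$ to $U_{\{k\}}$.
2. For $k\notin J$, add $\{\mu(U_J\mid\mathcal B_{J\cup k})>\eta_{|J|}\}$ to $U_{J\cup k}$.
3. For $k\notin J$, add $\{\mu(U_J\mid\mathcal B_k)>q,\ \mu(U_J\mid\mathcal B_{J\cup k})\le\eta_{|J|}\}$ to $U_{\{k\}}$.

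The sets only grow, and $U_J\in\mathcal B_J$ throughout. For the final sets, put $u_j=\sum_{|J|=j}\mu(U_J)$. Markov's inequality applied to rule 2 gives $u_{j+1}\le Ku_j/\eta_j$. Hence $u_j\le\lambda_ju_1$.

For rule 3, fix $J$, $k$ and $\Gamma$. All states ever added in $\Gamma$ belong to the set added at the last application with $\mu(U_J\mid\Gamma)\le\eta_{|J|}$. By (7), that set has conditional probability at most $q^{-2}\eta_{|J|}^\delta\,\mu(U_J\mid\Gamma)$. The bound remains true with the final $U_J$. Therefore

$$u_1\le\frac Kq\mu(G^c)+Kq^{-2}\sum_{j<K}\eta_j^\delta u_j\le\frac Kq\mu(G^c)+\frac{u_1}2.$$

So $E=G\setminus\bigcup_JU_J$ satisfies

$$\mu(E^c)\le\Big(1+\frac{2K}q\sum_j\lambda_j\Big)\mu(G^c).$$

At a state of $E$, player $k$ assigns probability zero to each $U_J$ with $k\in J$. By the three rules, he assigns probability at most $q$ to $G^c$ and to each $U_J$ with $k\notin J$. The total is at most $2^Kq=1-p$, so $E$ is $p$-evident. ∎

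To prove the theorem, let

$$G=D\cap\bigcap_k\{\mathbb P(D\mid\mathcal F_k)\ge\sqrt p\}.$$

Markov's inequality gives $\mathbb P(G^c)\le\big(1+K/(1-\sqrt p)\big)\mathbb P(D^c)$. On $G$, every player assigns probability at least $\sqrt p$ to the true $(X,M)$.

Because the profile is signal-free, the signals have a product law given $(X,M)$. For each value of $(X,M)$, apply Lemma 2 to $G$ with $\sqrt p$ in place of $p$. The union of the resulting events is a $p$-evident subset of $D$. Its complement has probability at most $\kappa_0\mathbb P(G^c)$. ∎

## Appendix C. Proof of Theorem 3

Put $N=n-1$ and fix a signal $b$. Let $x$ be the actions and $y_1,y_2$ the signals of the first $N$ stages. Write $W_k$ for the marginal of $W$ on $\mathcal S_k$, and $\mathbf e_s$ for the unit mass at $s$. Define

$$d_k(\ell,m)=\sum_{a\in\mathcal A}\Big\|\sum_{\ell<t\le\ell+m,\ x_t=a}\big(\mathbf e_{y_{k,t}}-W_k(\cdot|a)\big)\Big\|_1.$$

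Call $y_k$ *$\ell$-regular* if $d_k(\ell,m)\le\zeta m/2+\Lambda$ for all $m\le N-\ell$. This depends only on the stages after $\ell$.

**Choice of $\Lambda$.** For $\Lambda$ large, independently of $N$, $\ell$ and $x$, the product law of the signals given $x$ has two properties.

(i) The sequence $y_1$ is 0-regular with probability at least $1-\varepsilon$.

(ii) For $\ell<N$, given an $\ell$-regular sequence of one player, the other player's sequence is both $\ell$-regular and $(\ell+1)$-regular with probability at least $3/4$.

For (ii) we use the contraction argument of [5, 4]. By full support, the conditional kernels between $s_1$ and $s_2$ contract the $\ell^1$ norm of zero-sum vectors by a factor $\lambda<1$. So the other player's deviation is at most $\lambda(\zeta m/2+\Lambda)+\xi_m$, where $\xi_m$ is the norm of a sum of $m$ independent, bounded, centered vectors.

By Hoeffding's inequality and a union bound over $m$, the probability that some $\xi_m$ exceeds $(1-\lambda)(\zeta m/2+\Lambda)-3$ tends to zero as $\Lambda\to\infty$. Since $d_k(\ell+1,m)\le d_k(\ell,m+1)+2$, property (ii) follows. The same union bound gives (i).

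**The deviation.** At the last stage, player 1 plays "yes" if there is $j\in\{0,\dots,N\}$ such that:

- his first $j$ signals equal $b$;
- for every $m\le N-j$, at least $\zeta m/2-\Lambda$ of the next $m$ signals differ from $b$.

Otherwise he plays "no". Let $J_\ell$ be the set of $\ell$-regular sequences $y_1$ that begin with $\ell$ copies of $b$. Since $W_1(b|a)\le1-\zeta$, every sequence in $J_\ell$ leads to "yes".

**Contagion.** Condition on the message and on a history with answer "yes". Player 1's belief about $y_2$ is the product of the one-stage conditional laws. Player 2's belief about $y_1$ is the corresponding product law $Q$, conditioned on "yes".

Put $\beta_t=Q(y_{1,t}=b)$. By full support, $\beta_t\ge c$ for a constant $c>0$. If $\ell<N$ and $y_2$ is $\ell$-regular, property (ii) gives

$$Q(J_{\ell+1})\ge\frac{3c}4\prod_{t\le\ell}\beta_t.\tag{8}$$

A sequence that leads to "yes" either begins with $\ell$ copies of $b$, or meets the condition with some $j<\ell$. In the second case, at least $\zeta(\ell-j)/2-\Lambda$ of the signals in $(j,\ell]$ differ from $b$. The exponential Markov inequality with parameter 2 gives

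$$Q(\text{yes})\le e^{2\Lambda}\Big(\prod_{t\le\ell}\beta_t\Big)\sum_{j=0}^\ell\ \prod_{j<t\le\ell}\varphi_t,\qquad\varphi_t=e^{-\zeta}\Big(1+e^2\,\frac{1-\beta_t}{\beta_t}\Big).\tag{9}$$

Now let $y_1\in J_\ell$ and put $\eta=\zeta^4/120$. In player 1's view the $\varphi_t$, $t\le\ell$, are independent, and

$$\mathbb E\sqrt{\frac{1-\beta_t}{\beta_t}}=\frac1{W_1(b|x_t)}\sum_v\sqrt{W(s_1=b,s_2=v|x_t)\,W(s_1\ne b,s_2=v|x_t)}\le\frac{2\sqrt\eta}\zeta.$$

Indeed, the term $v=b$ is at most $\sqrt\eta$, and the other terms sum to at most $\sqrt\eta$ by the Cauchy–Schwarz inequality. Since $2e\sqrt\eta/\zeta\le\zeta/2$, we obtain

$$\mathbb E\sqrt{\varphi_t}\le e^{-\zeta/2}(1+\zeta/2)=:g<1.$$

By Markov's inequality, the sum in (9) is at most $16/(1-g)^2$ with probability at least $3/4$. Combining this with (ii) and (8), player 1 assigns probability at least $1/2$ to the event that player 2 assigns to $J_{\ell+1}$ probability at least

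$$q=\frac{3c}{64}\,e^{-2\Lambda}(1-g)^2.$$

Take $p=1-q/2$. A $p$-evident event on which $(X,M)$ is constant and which meets $J_\ell$ must then meet $J_{\ell+1}$. If it meets $J_0$, it contains a state with $y_1=(b,\dots,b)$.

**Conclusion.** At that state, player 1 assigns probability more than $1/2$ to the true history. Given the last action profile, his posterior there depends only on that profile, his own actions and the message. So, on $\mathsf{CB}^p\cap\{y_1\in J_0\}$, the other players' first $N$ actions lie in a set of at most $|\mathcal A|2^{nR}$ sequences, determined by player 1's first $N$ actions.

These actions are i.i.d. with law $P_{-1}$ and are independent of player 1's first $N$ actions. Since $R<H(P_{-1})$, the probability of any such set tends to zero uniformly. Property (i) completes the proof. ∎

## Appendix D. Proof of Theorem 4

(a) We follow the argument of [16]. Take $p=1/(1+\gamma)$ and the codes of Theorem 1(a). Require every type of every player whose information set meets $C^p(D)$ to play his part of $e$ at his estimate of the history. Let the remaining types play an equilibrium of the resulting finite game.

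A constrained type assigns probability at least $p$ to $C^p(D)$. On that event his estimate is correct and the others play $e(X)$. A deviation therefore gains at most $(1-p)-p\gamma=0$. The profile is an equilibrium, and it plays $e(X)$ on $C^p(D)$.

(b) Take $p$ and $\tau_n$ from Theorem 1(c). Each player either abstains and receives $p$, or names a history. A player who names a history receives 1 if everybody names the true history, and 0 otherwise. With $e(x)$ the profile in which everybody names $x$, this game is $(1-p)$-strict.

Fix an equilibrium. Let $E_x$ be the event that $X=x$ and every player names $x$ with positive probability. A player who names $x$ with positive probability must assign probability at least $p$ to $E_x$. Hence $E_x$ is $p$-evident, and $e(X)$ can be played only on $\mathsf{CB}^p$. ∎

## Appendix E. Review of two known results

**Lemma 3 (Ahlswede and Gács [2]).** *If a pair $(U,V)$ of finite random variables has connected support, there is $r\in(1,2)$ such that $\|\mathbb E[f(U)\mid V]\|_2\le\|f(U)\|_r$ for every $f$. If this inequality holds with the same $r$ for independent pairs $(U_t,V_t)$, it holds for the pair of sequences $((U_t),(V_t))$.*

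**Lemma 4 (Schulman [20]).** *For every $d\geq 2$ there is a finite alphabet $\Sigma$ such that the edges of the $d$-ary tree of any depth can be labelled from $\Sigma$ with the following property. If two vertices of equal depth lie $j$ levels below their last common ancestor, the label sequences of their paths from the root differ in at least $j/2$ positions.*
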